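# Limits to Adaptive Intermittent Control with Neglected Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intermittent control of an unstable, stabilisable and detectable linear system is analysed when the system is in series with unknown dynamics of unrestricted order whose impulse response and initial transient fade at rate $\beta$. If the system has a pole with real part $\alpha>0$ and geometric multiplicity $m$, no deterministic controller that keeps the signals bounded can guarantee event times $t_i$ growing faster than $R^i$, where $R=1+\beta/((m+1)\alpha)$. With exact measurements and small uncertainty, this growth is attained whenever that pole has both the largest real part and the largest geometric multiplicity of the poles in the closed right half-plane. It cannot be attained by a system-matched hold of bounded order, however adapted, when $\beta>m(m+1)\alpha$.

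## 1 Introduction

An intermittent controller observes continuously but revises its open-loop control trajectory only at isolated events (Gawthrop and Wang, 2009; Gawthrop et al., 2011). The length of the interval between events is limited by the quality of the model from which the trajectory is computed.

Fixed models have been studied by Montestruque and Antsaklis (2003), Gawthrop and Wang (2011) and Mirkin (2017). Learning a parametric model has been used to reduce communication by Baumann et al. (2019) and Solowjow and Trimpe (2020). Khojasteh et al. (2016) give lower bounds on communication for a known system and show that the event times themselves carry information. Limits on the speed of worst-case identification were obtained by Zames et al. (1994), and the shortest experiment for a system of bounded order by Camlibel et al. (2024).

With an exact model, intermittent control of an unstable system gives orbits of infinite period (Gawthrop et al., 2014). Gawthrop (2017) derived conditions under which a gain error or neglected series dynamics replaces these by a limit cycle with a finite interval $\Delta_{crit}$. He proposed this analysis as a basis for adaptive intermittent control, in which the limit cycle might itself assist adaptation. This raises the question of how far adaptation can lengthen the interval.

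In this paper, we answer the question for neglected dynamics of unrestricted order which fade at a known rate $\beta$. For a stabilisable and detectable single-input system whose fastest unstable pole has real part $\alpha$, with small uncertainty and exact measurements, the least worst-case number of events up to time $T$ is

$$
\frac{\log T}{\log\left(1+\beta/2\alpha\right)}+O(1).
$$

The minimum is over all deterministic intermittent controllers that keep the signals bounded. The result has three parts.

1. **A lower bound** (Theorem 1). A pole with real part $\alpha>0$ and geometric multiplicity $m$ forces $t_i\le KR^i$ in the worst case, where
$$
R=1+\frac{\beta}{(m+1)\alpha}.\tag{1.1}
$$
This holds for any event detector, hold and adaptation law, and for arbitrarily small uncertainty.

2. **A matching design** (Theorem 2 and Corollary 3). For any compact family of stabilisable and detectable systems with $m$ inputs and poles with real part at most $\alpha$, a clock-driven adaptive controller using exact output samples achieves $t_i\ge cR^i$.

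3. **The need for probing** (Theorem 1). A hold that is the free response of a linear system of bounded order cannot guarantee a ratio above
$$
R_h=\tfrac12\left(1+\sqrt{1+4\beta/\alpha}\right).\tag{1.2}
$$
This is less than $R$ when $\beta>m(m+1)\alpha$.

The starting point is the sensitivity analysis of Gawthrop (2017), which concerns one fixed linear controller. As far as we know, the optimal growth of the event times over all controllers has not previously been determined for this problem.

§2 defines the systems and controllers. §3 derives the lower bounds and §4 constructs the controller. §5 applies the results to examples and §6 concludes.

## 2 Background

This section sets out the problem. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm and $\mathcal L$ is the Laplace transform. The positive constants $K$ and $c$ may change from line to line. Auxiliary symbols are local to §3 and §4.

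### 2.1 Neglected Dynamics

The controlled system is

$$
\dot x=Ax+Bv,\quad y=Cx,\quad x(0)=x_0,\qquad v=bu+w*u+d,\tag{2.1}
$$

with $n$ states and $n_u$ control inputs $u$. All quantities are real. The matrix $b$ is a gain, $w$ is the impulse response of the neglected dynamics and $d$ is their initial transient.

The last two are collected in the matrix function $\theta=[\,d\;\;w\,]$, which has $q=n_u+1$ columns. For a known $\beta>0$, it is assumed that

$$
\|\theta\|_\beta^2=\int_0^\infty e^{2\beta t}|\theta(t)|^2\,dt<\infty .
$$

A *system* is a list $\Sigma=(A,B,C,b,x_0,\theta)$. Write $W(s)=b+\mathcal Lw(s)$. The system is *regular* if it is stabilisable and detectable, that is, if

$$
\operatorname{rank}\begin{pmatrix}sI-A&BW(s)\end{pmatrix}=\operatorname{rank}\begin{pmatrix}sI-A\\C\end{pmatrix}=n\quad\text{for }\operatorname{Re}s\ge0 .
$$

Given a system $\Sigma_0$ with neglected dynamics $\theta_0$, the ball $\mathcal B_\rho$ consists of the systems obtained by replacing $\theta_0$ by any $\theta$ with $\|\theta-\theta_0\|_\beta\le\rho$.

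A family of systems of fixed dimensions is *compact* if $\|\theta\|_\beta$ is bounded on it and it is compact when $\theta$ is given the weak topology. Every ball $\mathcal B_\rho$ is compact in this sense.

### 2.2 Intermittent Control

An *intermittent controller* has two components.

1. **The hold.** At each event time $t_i$, starting with $t_0=0$, it selects a bounded measurable trajectory $h_i$ on $[0,\infty)$. The control is
$$
u(t)=h_i(t-t_i),\qquad t_i\le t<t_{i+1}.
$$

2. **The event detector.** This monitors the measurements and selects $t_{i+1}\in(t_i,\infty]$. The intermittent interval is $\Delta_i=t_{i+1}-t_i$.

Both the choice of $h_i$ and the decision to declare an event at a given time are deterministic functions of the measurements up to that time. No other restriction is imposed.

The *amplitude* of a closed-loop solution is the larger of $\sup_t|x(t)|$ and $\sup_i\|h_i\|_\infty$. The number of events in $[0,T]$ is $\mathcal N(T)$.

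The hold has *order at most* $n_h$ if each $h_i$ satisfies $p_i(d/d\tau)h_i=0$ for some monic real polynomial $p_i$ of degree at most $n_h$. The system-matched hold of Gawthrop (2017),

$$
h_i(\tau)=-\hat{\mathbf k}\,e^{(\hat A-\hat B\hat{\mathbf k})\tau}x_o(t_i),
$$

where $x_o$ is the observer state, has order at most that of the model. This remains true if the model, the gain and the observer are redesigned at every event.

## 3 Lower bound analysis

This section constructs neglected dynamics which force events to recur. At each event, $\theta$ is changed in a way that leaves all past measurements unaltered.

Fix a regular system $\Sigma_0$ and a radius $\rho>0$. Let $\lambda$ be an eigenvalue of $A$ with real part $\alpha>0$ and geometric multiplicity $m$. Put $\mathbb F=\mathbb R$ if $\lambda$ is real, and $\mathbb F=\mathbb C$ otherwise.

### 3.1 Error equations

Choose $P\in\mathbb F^{m\times n}$ of rank $m$ with $PA=\lambda P$. By regularity, $PBW(\lambda)$ has rank $m$. Hence $m<q$, and $PB$ has a right inverse $(PB)^+$.

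For a system in $\mathcal B_\rho$ and a bounded input $u$ on $[0,\infty)$, define

$$
\Xi(\theta)=\begin{pmatrix}Px_0&PBb\end{pmatrix}+PB\,\mathcal L\theta(\lambda),\qquad a(u)=\begin{pmatrix}1\\ \mathcal Lu(\lambda)\end{pmatrix}.
$$

The $m\times q$ matrix $\Xi(\theta)$ is bounded on $\mathcal B_\rho$. Integrating (2.1) gives, for every $t\ge0$,

$$
\Xi(\theta)a(u)=Px_0+PB\,\mathcal Lv(\lambda)=e^{-\lambda t}Px(t)+PB\int_t^\infty e^{-\lambda\tau}v(\tau)\,d\tau .
$$

Since $|bu+w*u|\le K\|u\|_\infty$ and $\|d\|_\beta\le K$, it follows that

$$
|\Xi(\theta)a(u)|\le Ke^{-\alpha t}\left(1+|x(t)|+\|u\|_\infty\right).\tag{3.1}
$$

Thus $\Xi a$ is the error made in cancelling the unstable mode, and its size limits the time for which $u$ can be left unrevised.

### 3.2 Invisible perturbations

For a bounded input $u$ and $t\ge0$, let $\mathcal K_t$ be the space of complex $1\times q$ functions $f=[\,f_0\;\;f_1\,]$ with $\|f\|_\beta<\infty$ and

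$$
f_0+f_1*u=0\quad\text{almost everywhere on }[0,t].
$$

Adding real elements of $\mathcal K_t$ to the rows of $\theta$ does not change $v$, $x$ or $y$ on $[0,t]$. The space $\mathcal K_t$ is closed and is invariant under delay and conjugation. It depends only on the input up to time $t$, and it shrinks as $t$ increases.

The next lemma limits the rate at which it can shrink, whatever the input.

**Lemma 1.** *There is a positive definite $S_t\in\mathbb F^{q\times q}$, determined by $\mathcal K_t$, such that*

$$
\left\{\sqrt{2(\alpha+\beta)}\,\mathcal Lf(\lambda):f\in\mathcal K_t,\ \|f\|_\beta\le1\right\}=\left\{zS_t:z\in\mathbb C^{1\times q},\ |z|\le1\right\}.\tag{3.2}
$$

*It has the following properties.*

*(a) $S_0=I$, and $|S_ta|$ is non-increasing in $t$ for each $a$.*

*(b) $\det S_t\ge e^{-(\alpha+\beta)t}$.*

*(c) For each $z\in\mathbb F^{1\times q}$ there is a real $f\in\mathcal K_t$ with $\mathcal Lf(\lambda)=zS_t$ and $\|f\|_\beta\le K|z|$. Here $K$ depends only on $\lambda$ and $\beta$.*

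*Proof.* The map $f\mapsto\mathcal Lf(s-\beta)$ is an isometry onto the space $H^2$ of row vectors on the right half-plane. It takes $\mathcal K_t$ to $H^2\Omega$, where

$$
\Omega(s)=\begin{pmatrix}e^{-st}&0\\-U(s)&I\end{pmatrix},\qquad U(s)=\int_0^te^{(\beta-s)\tau}u(\tau)\,d\tau .
$$

The Beurling–Lax theorem (Lax, 1959) states that a closed subspace of $H^2$ which is invariant under multiplication by $e^{-s\tau}$, $\tau\ge0$, equals $H^2\Theta$. Here $\Theta$ is bounded and analytic, with orthonormal rows almost everywhere on the imaginary axis. Our subspace contains $e^{-st}H^2$, so $\Theta$ is square.

The rows of $\Omega/(s+1)$ lie in the subspace. Hence $\Omega=O\Theta$, where $O/(s+1)$ has rows in $H^2$. On the axis, $O=\Omega\Theta^*$ is bounded and $|\det O|=1$. Therefore $O$ is bounded, and $|\det O|\le1$, throughout the half-plane. Since $\det\Omega=e^{-st}$,

$$
|\det\Theta(s)|\ge|e^{-st}|.
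$$

Evaluation at $\lambda+\beta$ maps the unit ball of $H^2$ onto the ball of radius $1/\sqrt{2(\alpha+\beta)}$. Thus (3.2) and (b) hold with $S_t=(\Theta^*\Theta)^{1/2}$ evaluated at $\lambda+\beta$. If $\lambda$ is real, the set (3.2) is invariant under conjugation, so $S_t$ is real.

The number $|S_ta|$ is the maximum of $|z'a|$ over the rows $z'$ in the set (3.2). This gives (a).

For (c), equation (3.2) supplies a complex solution $f'+\mathrm jf''$, where $f'$ and $f''$ are real elements of $\mathcal K_t$. If $\lambda$ is real, take $f'$. Otherwise, delay $f''$ by $\tau_0=\pi/(2|\operatorname{Im}\lambda|)$. This multiplies its transform at $\lambda$ by $\pm\mathrm je^{-\alpha\tau_0}$ and its norm by $e^{\beta\tau_0}$. A fixed real multiple of the delayed function can therefore replace $\mathrm jf''$. ∎

### 3.3 Choice of perturbation

For $\Xi\in\mathbb F^{m\times q}$ and a positive definite $S\in\mathbb F^{q\times q}$ with $\|S\|\le1$, define

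$$
\sigma(\Xi,S)=\min_{a\in\mathbb F^q,\ |a|=1}\max\left(|\Xi a|,|Sa|\right).
$$

This measures the smallest error that a controller can guarantee: $|\Xi a|$ is the error for the present system, and $|Sa|$ is the amount by which it can be changed invisibly.

Let $g_1(S)\le\dots\le g_q(S)$ be the eigenvalues of $S$. Since $\Xi$ has a non-trivial kernel,

$$
g_1(S)\le\sigma(\Xi,S)\le1.\tag{3.3}
$$

The event detector chooses the next event time after the perturbation has been made, and might wait for a favourable instant. A single perturbation must therefore be effective at all future times.

**Lemma 2.** *Let $\|\Xi\|\le K_0$, $0<\eta\le1$, and $a^\circ\in\mathbb F^q$ with $|a^\circ|\ge1$. Let $S,S'_1,S'_2,\ldots\in\mathbb F^{q\times q}$ be positive definite with norm at most one, and put $\sigma=\sigma(\Xi,S)$. There is $Z\in\mathbb F^{m\times q}$ with $|Z|\le1$ such that $\Xi'=\Xi+\eta ZS$ satisfies*

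$$
|\Xi'a^\circ|\ge c\,\eta\sigma,\tag{3.4}
$$

$$
\sigma(\Xi',S_k')^m\ge c\,k^{-2}(\eta\sigma)^m\,g_2(S'_k)\cdots g_{m+1}(S_k')\quad\text{for all }k\ge1.\tag{3.5}
$$

*The constant $c$ depends only on $q$ and $K_0$.*

*Proof.* Take $Z$ uniformly distributed on the unit ball, and let $\nu\in\{1,2\}$ be the real dimension of $\mathbb F$. We first show that, for $|a|\ge1$ and $\delta>0$,

$$
\Pr\left(|\Xi'a|\le\delta\right)\le K\left(\frac{\delta}{\eta\sigma}\right)^{\nu m}.\tag{3.6}
$$

It suffices to take $|a|=1$.

If $|Sa|\ge\sigma/2$, then $ZSa/|Sa|$ is distributed as the first column of $Z$. This has a bounded density, which gives (3.6).

If $|Sa|<\sigma/2$, then $|\Xi a|\ge\sigma$, so $|\Xi'a|>\sigma/2$. The probability is then zero for $\delta\le\sigma/2$, and (3.6) is trivial for larger $\delta$.

Now fix $k$ and write $g_j=g_j(S_k')$. For $0<\epsilon<1$, put

$$
r_j=\min\left(1,\sqrt q\,\epsilon/g_j\right),\qquad\text{so that}\qquad r_1\ge\dots\ge r_q\ge\epsilon .
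$$

Suppose that $\sigma(\Xi',S'_k)\le\epsilon$. Express a minimising vector in an orthonormal eigenbasis of $S'_k$, and divide it by a coordinate of largest modulus, say the $l$th. The resulting vector $a$ satisfies

$$
a_l=1,\qquad|a_j|\le r_j\ \text{ for all }j,\qquad|\Xi'a|\le\sqrt q\,\epsilon .
$$

In particular $r_1=\dots=r_l=1$, so the radii $r_j$ with $j\ne l$ are exactly $r_2,\dots,r_q$.

For each such $l$, the set defined by the first two conditions contains a net of mesh $Kr_{m+1}$ with at most $K\prod_{j=2}^{m+1}(r_j/r_{m+1})^\nu$ points. These nets do not depend on $Z$. At the net point $a'$ nearest to $a$, we have $|\Xi'a'|\le Kr_{m+1}$. Summing (3.6) over the nets gives

$$
\Pr\left(\sigma(\Xi',S_k')\le\epsilon\right)\le K\left(\frac{r_2\cdots r_{m+1}}{(\eta\sigma)^m}\right)^\nu .
$$

A probability is no larger than its $\nu$th root. Hence

$$
\Pr\left(\sigma(\Xi',S_k')\le\epsilon\right)\le\frac{K\epsilon^m}{(\eta\sigma)^m\,g_2\cdots g_{m+1}},
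$$

and this is trivially true for $\epsilon\ge1$ as well.

Thus the $k$th inequality in (3.5) fails with probability at most $Kc/k^2$. By (3.6), inequality (3.4) fails with probability at most $Kc^{\nu m}$. For small $c$, the sum of all these probabilities is less than one. ∎

### 3.4 Event times

The two lemmas can now be applied at successive events.

**Theorem 1.** *Let $\Sigma_0$ be regular, let $A$ have an eigenvalue with real part $\alpha>0$ and geometric multiplicity $m$, and let $\rho>0$. Take any intermittent controller, even one that knows $\Sigma_0$ and measures $x$ and $v$. There is a system in $\mathcal B_\rho$ for which either the amplitude $M$ is infinite, or there are infinitely many events and*

$$
t_i\le KR^i\quad\text{for all }i,
$$

*with $R$ given by (1.1). If the hold has order at most $n_h$, then in the second case also*

$$
t_i\le KR_h^i\quad\text{for all }i,
$$

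*with $R_h$ given by (1.2). The constant $K$ depends only on $\Sigma_0$, $\beta$, $\rho$, $M$ and, in the last bound, $n_h$.*

*Proof.* **Construction.** Start from $\theta_0$. Suppose that $\theta_i$ has been chosen and that its closed loop has events $t_0,\dots,t_i$.

Let $u^i$ be the input that would be applied if there were no further event. It equals the closed-loop input before $t_i$ and $h_i(t-t_i)$ afterwards. Let $S^i_t$ be the corresponding matrices of Lemma 1, and put

$$
\sigma_i=\sigma\left(\Xi(\theta_i),S^i_{t_i}\right),\qquad\ell_i=-\log\sigma_i,\qquad\eta_i=2^{-i}\eta_0 .
$$

By (3.3) and Lemma 1, $0\le\ell_i<\infty$ and $\ell_0=0$.

Apply Lemma 2 with

$$
\Xi=\Xi(\theta_i),\qquad S=S^i_{t_i},\qquad S'_k=S^i_k,\qquad a^\circ=a(u^i),\qquad\eta=\eta_i .
$$

Then apply Lemma 1(c) to each row of $\eta_i(PB)^+Z$. This gives a real matrix function $\delta_i$, with rows in $\mathcal K_{t_i}$, such that

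$$
PB\,\mathcal L\delta_i(\lambda)=\eta_iZS^i_{t_i},\qquad\|\delta_i\|_\beta\le K\eta_i .
$$

Set $\theta_{i+1}=\theta_i+\delta_i$, so that $\Xi(\theta_{i+1})=\Xi'$. The constant $\eta_0\le1$ is fixed small enough that $\sum_i\|\delta_i\|_\beta\le\rho$.

The measurements up to $t_i$ are unchanged, and hence so are $t_0,\dots,t_i$ and $h_0,\dots,h_i$. If the closed loop for $\theta_{i+1}$ has no further event, then (3.1) and (3.4) show that $x$ is unbounded, and the theorem holds. Otherwise, call the next event $t_{i+1}$ and continue.

If the construction never stops, let $\theta=\lim\theta_i$. The rows of $\theta-\theta_i$ lie in the space $\mathcal K_{t_i}$ for $u^i$, because these spaces are closed and nested. The closed loop for $\theta$ therefore agrees with that for $\theta_i$ up to time $t_i$, for every $i$. Suppose that its amplitude $M$ is finite. From here on, constants may depend on $M$.

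**General holds.** Apply (3.1) to $\theta_{i+1}$ and $u^i$ at $t=t_{i+1}$. With (3.4), this gives

$$
\alpha t_{i+1}\le\ell_i+K(i+1).\tag{3.7}
$$

Put $k=\lfloor t_{i+1}\rfloor+1$ and $g_j=g_j(S^i_k)$. The inputs $u^i$ and $u^{i+1}$ agree before $t_{i+1}$. Lemma 1(a) and (3.3) therefore give

$$
\sigma_{i+1}\ge\sigma\left(\Xi(\theta_{i+1}),S^i_k\right)\ge g_1 .
$$

Combining this with (3.5),

$$
\sigma_{i+1}^{m}\ge ck^{-2}(\eta_i\sigma_i)^m g_2\cdots g_{m+1},\qquad \sigma_{i+1}^{m+1}\ge ck^{-2}(\eta_i\sigma_i)^m g_1\cdots g_{m+1}.\tag{3.8}
$$

All the $g_j$ are at most one, so Lemma 1(b) gives $g_1\cdots g_{m+1}\ge e^{-(\alpha+\beta)k}$. Hence

$$
(m+1)\ell_{i+1}\le m\ell_i+(\alpha+\beta)t_{i+1}+2\log k+K(i+1).
$$

Substituting (3.7),

$$
\ell_{i+1}\le R\ell_i+K\left(i+1+\log(1+\ell_i)\right).
$$

This first shows that $\ell_i\le K(R+1)^i$. Consequently $\log(1+\ell_i)$ and $\log k$ are at most $K(i+1)$, and

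$$
\ell_{i+1}\le R\ell_i+K(i+1).
$$

Dividing by $R^{i+1}$ and summing gives $\ell_i\le KR^i$. The first bound now follows from (3.7).

**Holds of bounded order.** Since $h_i$ is bounded, $p_i$ may be taken to have all its zeros in the closed left half-plane. Each such zero $\zeta$ satisfies $1+|\zeta|\le K|\lambda-\zeta|$. The coefficients of $p_i/|p_i(\lambda)|$ are therefore bounded.

Fix a smooth real function $\varphi$, supported in $(0,1)$, with $\mathcal L\varphi(\lambda)\ne0$. Put

$$
\psi=\frac{p_i(d/dt)\varphi}{|p_i(\lambda)|}.
$$

Then $\|\psi\|_\infty\le K$ and $|\mathcal L\psi(\lambda)|=|\mathcal L\varphi(\lambda)|$. Integration by parts shows that $\psi*u^i$ vanishes for $t\ge t_i+1$.

For each row $z\in\mathbb C^{1\times n_u}$, the function $f=[\,-z(\psi*u^i)\;\;z\psi\,]$ lies in $\mathcal K_t$ for every $t$, and

$$
\|f\|_\beta\le Ke^{\beta t_i}|z|,\qquad|\mathcal Lf(\lambda)|\ge c|z| .
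$$

Thus the ellipsoid (3.2) contains a ball of radius $ce^{-\beta t_i}$ in a subspace of dimension $q-1$. It follows that $g_2\ge ce^{-\beta t_i}$.

The first inequality in (3.8), together with (3.7), now gives

$$
\ell_{i+1}\le\ell_i+\beta t_i+K(i+1)\le\ell_i+\frac\beta\alpha\,\ell_{i-1}+K(i+1),\qquad i\ge1 .
$$

The dominant root of this recursion is $R_h>1$. Hence $\ell_i\le KR_h^i$, and (3.7) completes the proof. ∎

## 4 Adaptive design

This section constructs a controller with the ratio $R$. It is a sampled system-matched hold, redesigned at each event, to which a small probing signal is added.

Let $\mathcal P$ be a compact family of regular systems with $n_u=m$ inputs, whose eigenvalues all have real part at most $\alpha>0$. Every entry of $\Sigma$ may be unknown. Until §4.4, the constants depend only on $\mathcal P$, $\alpha$ and $\beta$, and not on the event times.

### 4.1 Sampled equations

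Rescale time so that $\|A\|<\pi$ on $\mathcal P$. This does not change $\beta/\alpha$. The event times will be integers, the input will have a constant value $u_k$ on $[k,k+1)$, and only the samples $y_k=y(k)$ will be used.

Put $\Phi=e^A$, and let $\omega=b\,1_{[0,1)}+w*1_{[0,1)}$ be the pulse response of the neglected dynamics. Then

$$
x_{k+1}=\Phi x_k+(\gamma*u)_k+\zeta_k,\qquad\begin{pmatrix}\gamma_k&\zeta_k\end{pmatrix}=\int_0^1e^{A(1-\tau)}B\begin{pmatrix}\omega&d\end{pmatrix}(k+\tau)\,d\tau,
$$

where $|\gamma_k|+|\zeta_k|\le Ke^{-\beta k}$. Two forms of this equation are needed.

**Input-output form.** Let $U(z)=\sum_k u_kz^k$, $Y(z)=\sum_k y_kz^k$ and $\chi(z)=\det(I-z\Phi)$. Multiplying the state equation by the adjugate of $I-z\Phi$ gives

$$
\chi Y=NU+D,\qquad|N_k|+|D_k|\le Ke^{-\beta k}.\tag{4.1}
$$

**State form.** Choose $\varrho\in(e^{-\beta},1)$ which is not the modulus of an eigenvalue of $\Phi$. Let $\Pi$ be the spectral projection for the eigenvalues of larger modulus. Then $\|\Phi^{-j}\Pi\|=O(\varrho^{-j})$ and $\|\Phi^j(I-\Pi)\|=O(\varrho^j)$, so

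$$
\sum_{j<k}\Phi^{k-1-j}\gamma_j=\Phi^{k-1}\Psi+O(\varrho^k),\qquad\text{where }\Psi=\sum_{j\ge0}\Phi^{-j}\Pi\gamma_j .
$$

The same argument applies to $\zeta$. With $\xi_0=x_0+\sum_j\Phi^{-1-j}\Pi\zeta_j$, we obtain

$$
\xi_{k+1}=\Phi\xi_k+\Psi u_k,\qquad x_k=\xi_k+(r*u)_k+f_k,\tag{4.2}
$$

where $r_k$ and $f_k$ are $O(\varrho^k)$.

Since $\|A\|<\pi$, the matrices $A$ and $\Phi$ have the same eigenvectors. Thus $(\Phi,C)$ is detectable. For a left eigenvector with $pA=sp$ and $\operatorname{Re}s\ge0$,

$$
p\Psi=e^spB\,\mathcal L\omega(s)=\frac{e^s-1}{s}\,pBW(s)\ne0,
$$

where the fraction is read as one at $s=0$. Thus $(\Phi,\Psi)$ is stabilisable. Choose gains $G$ and $L$ for which $\Phi-\Psi G$ and $\Phi-LC$ are stable.

The matrix $\Psi$ depends continuously on the system for fixed $\varrho$. The same $\varrho$, $G$ and $L$ therefore serve on a neighbourhood in $\mathcal P$. By compactness, the choices can be made so that $\xi_0$, $\Psi$, $G$ and $L$ are bounded on $\mathcal P$ and, for a single $\kappa\in(0,1)$,

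$$
|r_k|+|f_k|+\|(\Phi-\Psi G)^k\|+\|(\Phi-LC)^k\|\le K\kappa^{2k}.\tag{4.3}
$$

### 4.2 Probing signal

Let $\mathcal H$ be the infinite matrix whose row $l\ge0$ is $(u_l^T,u_{l+1}^T,\ldots)$. Let $\mathcal D_j$ be its leading principal minor of order $j$, with $\mathcal D_0=1$.

Write $k=(m+1)j+a-1$ with $1\le a\le m+1$. If $a=m+1$, there is no probing at time $k$. Otherwise, the probing signal $\pi_k$ adds $\pm1/(k+1)$ to component $a$ of the input.

The minor $\mathcal D_{mj+a}$ involves only inputs up to time $k$. Component $a$ of $u_k$ occurs in it only in the bottom right corner, with cofactor $\mathcal D_{mj+a-1}$. The two possible values of the minor thus differ by $2|\mathcal D_{mj+a-1}|/(k+1)$, and the sign is chosen so that

$$
|\mathcal D_{mj+a}|\ge\frac{|\mathcal D_{mj+a-1}|}{k+1}.\tag{4.4}
$$

This choice uses only input values, so it can be made in open loop. The idea of raising the rank of a Hankel matrix one sample at a time is used by van Waarde (2022) and Camlibel et al. (2024). Here a quantitative version is needed, for all orders at once.

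A determinant bound alone allows an exponentially small singular value. The next proof avoids this difficulty by using shifts to turn one nearly null vector into many.

**Lemma 3.** *Let $u$ satisfy (4.4) and $|u_k|\le M$ for $k<t$, where $M\ge1$ and $t\ge2$ is an integer. Let $e_0,e_1,\ldots$ be real $1\times m$ rows such that*

$$
|e_k|\le e^{-\beta k}\ \text{ for all }k,\qquad|(e*u)_k|\le e^{-\beta k}\ \text{ for }k<t .
$$

*Then, with $K$ depending only on $m$ and $\beta$,*

$$
\sum_k|e_k|\le\exp\left(-\frac{\beta t}{m+1}+Kt^{2/3}\log(Mt)\right).
$$

*Proof.* Put

$$
J=\lfloor t/(m+1)\rfloor,\qquad g=\lceil t^{1/3}\rceil,\qquad\Lambda=J-g^2 .
$$

Bounded values of $t$ are covered by enlarging $K$, so assume that $\Lambda\ge1$.

Let $H$ be the leading block of $\mathcal H$ of order $mJ$. It involves only inputs before time $t$, so

$$
|\det H|\ge t^{-t},\qquad\|H\|\le Mt .
$$

Identify row polynomials $p$ of degree less than $J$ with their coefficients, listed in reverse order. Then $H$ maps $p$ to the values $(p*u)_k$ for $J-1\le k\le(m+1)J-2$.

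Take $p=\sum_{l<\Lambda}e_lz^l$. The hypotheses give $|(p*u)_k|\le KMe^{-\beta\Lambda}$ for $\Lambda\le k<t$. Each of the $g$ polynomials $z^{jg}p$, $0\le j<g$, has degree less than $J$. Since $J-1-jg\ge\Lambda$,

$$
|H(z^{jg}p)|\le\delta:=KMt\,e^{-\beta\Lambda}.
$$

Let $\mathcal V$ be the $g$-dimensional volume spanned by these polynomials. Complete them with an orthonormal basis of their orthogonal complement. Hadamard's inequality then gives

$$
t^{-t}\,\mathcal V\le\delta^g(Mt)^t.\tag{4.5}
$$

It remains to bound $\mathcal V$ below. Let $p_*$ be the largest modulus of a scalar coefficient of $p$; we may assume that $p_*>0$. Project onto the input component containing that coefficient, and onto the powers of $z$ in the same residue class modulo $g$. This does not increase the volume. After reindexing, the vectors become

$$
\varpi,\ z\varpi,\ \dots,\ z^{g-1}\varpi,
$$

where $\varpi$ is a scalar polynomial of degree at most $t/g$ with a coefficient of modulus $p_*$.

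The Mahler measure of a polynomial is the geometric mean of its modulus on the unit circle. It is multiplicative, is at least one for monic polynomials, and is at most the Euclidean norm of the coefficients. It is also at least $2^{-\deg}$ times the modulus of any coefficient (Mahler, 1960).

The distance from $z^j\varpi$ to the span of the preceding vectors is the norm of a monic polynomial times $\varpi$. It is therefore at least $2^{-t/g}p_*$, and so $\mathcal V\ge(2^{-t/g}p_*)^g$. By (4.5),

$$
p_*\le\delta\,(2Mt^2)^{t/g}.
$$

Finally, $\sum_k|e_k|\le Ktp_*+Ke^{-\beta\Lambda}$, while $t/g\le t^{2/3}$ and $\Lambda\ge t/(m+1)-Kt^{2/3}$. These estimates give the result. ∎

### 4.3 Hold and prediction error

On the first interval, $u_k=\pi_k$. At each later event $t_i$, the controller selects any system $\hat\Sigma\in\mathcal P$ that reproduces $y_0,\dots,y_{t_i}$ from the past input. The actual system is one such choice. Hats denote the quantities of §4.1 for $\hat\Sigma$, driven by the actual input.

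For $t_i\le k<t_{i+1}$, the hold is

$$
u_k=-\hat G\hat\xi_k+\pi_k,\qquad\hat\xi_{k+1}=\hat\Phi\hat\xi_k+\hat\Psi u_k .\tag{4.6}
$$

The event times will be fixed in advance. The whole trajectory can thus be computed at $t_i$, and $h_i$ is set to zero beyond the end of its interval.

From (4.1),

$$
\chi\hat\chi\,(Y-\hat Y)=EU+F,\qquad E=\hat\chi N-\chi\hat N,\qquad F=\hat\chi D-\chi\hat D,\tag{4.7}
$$

where $|E_k|+|F_k|\le Ke^{-\beta k}$. The coefficients of both sides of the first equation vanish for $k\le t_i$.

The coefficient of $z^j$ in $1/(\chi\hat\chi)$ has modulus at most $(j+1)^{2n-1}e^{\alpha j}$. Hence, for $t_i\le k<t_{i+1}$,

$$
|y_k-\hat y_k|\le\epsilon_i\Big(1+\max_{j<t_{i+1}}|u_j|\Big),\qquad\epsilon_i=K\Delta_i^{2n}e^{\alpha\Delta_i}\Big(\sum_j|E_j|+e^{-\beta t_i}\Big).\tag{4.8}
$$

Since $(E*u)_k=-F_k$ for $k\le t_i$, Lemma 3 applies to each row of $E$ after division by a constant. Thus, whenever $2\le t\le t_i$ and $|u_k|\le M$ for $k<t$, with $M\ge1$,

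$$
\epsilon_i\le K\Delta_i^{2n}\exp\left(\alpha\Delta_i-\frac{\beta t}{m+1}+Kt^{2/3}\log(Mt)\right).\tag{4.9}
$$

### 4.4 Amplitude and interval

Equation (4.9) suggests an interval slightly shorter than $\beta t_i/((m+1)\alpha)=(R-1)t_i$. The next theorem shows that this choice keeps the signals bounded.

**Theorem 2.** *Let $\mathcal P$ be a compact family of regular systems with $m$ inputs, whose eigenvalues all have real part at most $\alpha>0$. There is an intermittent controller, using only exact samples of $y$ and with event times fixed in advance, such that*

$$
t_i\ge cR^i\quad\text{for all }i\ge1,
$$

*with $R$ given by (1.1). Its amplitude is bounded uniformly on $\mathcal P$, and $x(t)\to0$ and $u(t)\to0$ for every system in $\mathcal P$.*

*Proof.* **Recursion for the amplitude.** For $i\ge1$, measure the recent signals by

$$
\mu_i=\kappa^{t_i}+\max_{j<t_i}\kappa^{t_i-j}\left(|u_j|+|y_j|\right),\qquad\mu_i^*=\max_{1\le l\le i}\mu_l .
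$$

The model selected at $t_i$ reproduces the data. Hence, for $k<t_i$,

$$
\hat\xi_{k+1}=(\hat\Phi-\hat L\hat C)\hat\xi_k+\hat\Psi u_k+\hat L\left(y_k-\hat C(\hat r*u)_k-\hat C\hat f_k\right).\tag{4.10}
$$

By (4.3), the forcing terms are at most $K\kappa^{k-t_i}\mu_i$, and so $|\hat\xi_{t_i}|\le K\mu_i$. Equations (4.2), (4.3) and (4.6), with $|\pi_k|\le1/t_i$, then give

$$
|u_k|+|\hat y_k|\le K\left(\kappa^{k-t_i}\mu_i+1/t_i\right),\qquad t_i\le k<t_{i+1}.\tag{4.11}
$$

Combining this with (4.8), there is a constant $K_1\ge1$, independent of the event times, such that

$$
\max_{j<t_{i+1}}|u_j|\le K_1(1+\mu_i^*),\qquad\mu_{i+1}\le K_1\left(\kappa^{\Delta_i}\mu_i+\frac1{t_i}+\epsilon_i(1+\mu_i^*)\right).\tag{4.12}
$$

**Choice of event times.** The following quantities are fixed in order.

1. Choose an integer $\Delta_*\ge1$ with $K_1\kappa^{\Delta_*}\le1/4$.

2. Choose an integer $t_1\ge4K_1$ so large that the right side of (4.9), with $\Delta_i=\Delta_*$, $t=t_1$ and $M=1$, is at most $1/(4K_1)$. The value $M=1$ is valid because only the probing signal acts before $t_1$.

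3. Put $\bar\mu=\max(1,\sup_{\mathcal P}\mu_1)$, which is finite, and $M=K_1(1+\bar\mu)$.

4. With the constants of (4.9), choose $\Gamma$ so large that, for all $t\ge2$,
$$
K(Rt)^{2n}\exp\left(-\alpha\Gamma t^{3/4}+Kt^{2/3}\log(Mt)\right)\le\frac1{4K_1}.\tag{4.13}
$$

For $i\ge1$, set

$$
\Delta_i=\max\left(\Delta_*,\ \left\lfloor(R-1)t_i-\Gamma t_i^{3/4}\right\rfloor\right).\tag{4.14}
$$

**Boundedness.** We show by induction that $\mu_i^*\le\bar\mu$. This holds for $i=1$. If it holds for $i$, then $|u_j|\le M$ for $j<t_{i+1}$ by (4.12).

If $\Delta_i=\Delta_*$, step 2 gives $K_1\epsilon_i\le1/4$. Otherwise, the same bound follows from (4.9) with $t=t_i$, together with (4.13). In either case,

$$
\mu_{i+1}\le\tfrac14\bar\mu+\tfrac14+\tfrac14(1+\bar\mu)\le\bar\mu .
$$

**Convergence.** Since $t_i\to\infty$, equation (4.14) gives $\Delta_i\to\infty$. For large $i$, $\epsilon_i$ is bounded by the left side of (4.13) at $t=t_i$, which tends to zero. Hence $\mu_i\to0$ by (4.12).

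Equations (4.8) and (4.11) now show that $u_k$ and $y_k$ are uniformly bounded and tend to zero. The identity (4.10) holds for the actual system at all times, so the same is true of $\xi_k$, and hence of $x_k$. It is also true between samples, because

$$
\int_k^{k+1}|v(\tau)|\,d\tau\le K\Big(e^{-\beta k}+\sum_{j\le k}e^{-\beta(k-j)}|u_j|\Big).
$$

**Growth.** By (4.14),

$$
t_{i+1}\ge Rt_i\left(1-Kt_i^{-1/4}\right).
$$

Thus $t_i$ eventually grows geometrically, and $\sum_{i\ge1}t_i^{-1/4}<\infty$. The product of the factors in parentheses, taken from a sufficiently large index, is therefore positive. This gives $t_i\ge cR^i$. ∎

### 4.5 Optimal number of events

The two theorems agree once superfluous inputs have been removed.

**Corollary 3.** *Let $\Sigma_0$ be regular, with any number of inputs. Let $\alpha>0$ be the largest real part of an eigenvalue of $A$, and let $m$ be the largest geometric multiplicity of an eigenvalue in the closed right half-plane. Suppose that some eigenvalue with real part $\alpha$ has geometric multiplicity $m$. Then, for every sufficiently small $\rho>0$:*

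*(a) One controller, using exact samples of $y$, has bounded amplitude on $\mathcal B_\rho$ and satisfies $\mathcal N(T)\le\log T/\log R+K$ for all $T\ge1$.*

*(b) For every controller with finite amplitude on each system in $\mathcal B_\rho$, there are a system in $\mathcal B_\rho$ and a constant $K$ such that $\mathcal N(T)\ge\log T/\log R-K$ for all $T\ge1$.*

*Proof.* Part (b) follows from Theorem 1.

For (a), consider each eigenvalue $s$ with $\operatorname{Re}s\ge0$, and let the rows of $P_s$ be a basis of its left eigenspace. The matrix $P_sBW(s)$ has full row rank and at most $m$ rows. Therefore $P_sBW(s)V$ has full row rank for all real $n_u\times m$ matrices $V$ outside the zero set of a non-zero polynomial.

Choose one $V$ that works for all these eigenvalues, and set $u=Vu'$. The resulting system has $m$ inputs and is regular. It remains regular throughout $\mathcal B_\rho$ when $\rho$ is small, so Theorem 2 applies. ∎

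The multiplicity condition holds with $m=1$ for every regular single-input system, and whenever $A$ has distinct eigenvalues.

For a single input, the factor two in $R=1+\beta/2\alpha$ is caused by the *combination* of an unknown impulse response and an unknown transient. This can be seen from (4.7).

- If only $x_0$ and $d$ are unknown, then $E=0$.
- If only $b$ and $w$ are unknown, then $F=0$. Since $u_0\ne0$, it follows that $E_k=0$ for $k\le t_i$.

In either case, (4.8) gives $\epsilon_i\le K\Delta_i^{2n}e^{\alpha\Delta_i-\beta t_i}$. The proof of Theorem 2 then yields the larger ratio $1+\beta/\alpha$.

## 5 Illustrative Examples

The following examples evaluate the bounds for systems based on those of Gawthrop (2017).

### 5.1 Systems

**Neglected dynamics.** The system $1/(s^2-1)$ is in series with

$$
\frac{\omega_n^2}{s^2+2\zeta\omega_ns+\omega_n^2},\qquad\omega_n=10,\quad\zeta=0.5 .
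$$

Here $\alpha=1$ and $m=1$. Any $\beta<5$ is admissible, and we take $\beta=4$. The uncertainty is a small ball around these dynamics.

**Two units.** Two copies of the first system share one event detector. Here $\alpha=1$, $m=2$ and $\beta=4$.

### 5.2 Features to note

The last column of the table is $\log10$ divided by the logarithm of the ratio. It is the asymptotic number of extra events per tenfold increase in $T$.

| Case | Ratio of event times | Status | Events per decade |
|---|---|---|---|
| One unit, only $d$ or only $w$ unknown | $5$ | attained | $1.43$ |
| One unit, both unknown | $3$ | optimal | $2.10$ |
| One unit, both unknown, hold of bounded order | at most $2.562$ | upper limit | at least $2.44$ |
| Two units, both unknown, no cross-coupling | $3$ | attained | $2.10$ |
| Two units, both unknown, cross-coupling allowed | $7/3$ | optimal | $2.72$ |

1. For the nominal neglected dynamics, Gawthrop (2017) reports a limit cycle with $\Delta_{crit}=3.6$ s, so that $\mathcal N(T)$ grows linearly. Adaptation reduces the growth to logarithmic, but cannot guarantee that the events stop.

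2. Since $\beta>2\alpha$, no adaptive system-matched hold of bounded order is optimal for one unit without a probing signal. This is so for every choice of event detector.

3. Two uncoupled units can use copies of the controller of Theorem 2 on a common clock. If the neglected dynamics may couple them, however weakly, the best guaranteed ratio falls from $3$ to $7/3$.

## 6 Conclusion

The worst-case growth of the event times in intermittent control has been determined for neglected dynamics of unrestricted order fading at rate $\beta$. Under the conditions of Corollary 3, the optimal ratio is $1+\beta/((m+1)\alpha)$. It is attained with event times fixed in advance, so event detection offers no improvement in this ratio. When $\beta>m(m+1)\alpha$, the excitation supplied by a hold of bounded order is not enough to attain it.

The lower bound uses the unrestricted order of the neglected dynamics, and does not apply to a finite-order family that can be identified exactly from finite data. The design assumes exact measurements and a search for a consistent model. No claim is made about its computational cost or the size of its transient.

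Further work is needed for systems in which a slower pole has greater geometric multiplicity than the fastest pole, where the two theorems can leave a gap. It also remains to determine whether a hold of bounded order can attain $R_h$ when $R_h<R$.
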